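\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\inp}{\mathcal{I}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\game}{\mathfrak{G}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\begin{document}

\title[Interfering Multiple Access Channels]{Power Allocation Games in Interfering Multiple Access Channels: Uniqueness and Learning under an Inter-Cell Spectral Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the rate maximization game in a multi-carrier uplink where several single-antenna receivers share the same channels, each serving any number of users by single user decoding. The classical spectral radius condition for uniqueness of Nash equilibrium fails as soon as two users share a receiver. We show that the intra-cell entries can be deleted from this condition. If the remaining matrix has spectral radius below $1$, then for almost all direct gains the equilibrium is unique, and the replicator dynamics with a slowly updated noise estimate reach it from every interior point. The threshold $1$ is exact in the worst case for every set of gain bounds under which each cell has a user who is not heard elsewhere. Under a stronger condition, which depends on the bandwidths, interior orbits of the unmodified replicator dynamics converge even for degenerate gains; some strengthening is necessary. Finally, for two cells, $K$ users and direct gains in $[1/2,1]$, cross gains below $1/K$ give almost sure uniqueness, whereas computing an equilibrium is PPAD-hard with cross gains at most $K^{-1+\delta}$, for every fixed $\delta\in(0,1)$.
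\end{abstract}

\maketitle

\section{Introduction}

A cellular network reuses its spectrum: each receiver serves several transmitters, and it hears those of the neighboring cells on the same channels. If every transmitter distributes its power so as to maximize its own rate, the result is a concave game, so a Nash equilibrium exists \cite{Ro65}. To predict how the network behaves, one also needs to know whether this equilibrium is unique and whether the users can find it from local measurements. These questions have been treated in two extreme cases, by unrelated methods.

In the parallel \emph{interference channel} (IC), every user has a receiver of his own. Starting with Yu, Ginis and Cioffi \cite{YGC02}, a series of papers \cite{LP06,SLS07,SPB08} showed that waterfilling is a contraction when interference is weak. The benchmark is the theorem of Scutari, Palomar and Barbarossa \cite[Theorem~1]{SPB08}: the equilibrium is unique, and iterative waterfilling converges to it, if $\rho(\mb S^{\max})<1$. Here $\mb S^{\max}$ has zero diagonal, and $S^{\max}_{k\ell}$ is the largest ratio, over all channels, of the gain of user $\ell$ to the gain of user $k$ at the receiver of $k$.\footnote{The theorem of \cite{SPB08} also allows spectral masks, and lets one omit channels that are never used. We consider neither refinement.}

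In the parallel \emph{multiple access channel} (MAC), all users share one receiver. Mertikopoulos, Belmega, Moustakas and Lasaulce \cite{MBML10} pointed out that the above condition then fails, because $S^{\max}_{k\ell}S^{\max}_{\ell k}\geq1$. Using the game's convex potential \cite{PBLD09} and the fact that equilibria are supported on forests, they proved that the equilibrium is nevertheless almost surely unique (see also \cite{HCD10}) and that the replicator dynamics converge. Convergence rates are studied in \cite{MBML12}, and waterfilling algorithms in \cite{YRBC04,HGW11}. The paper \cite{MBML10} ends by asking whether its analysis carries over to interference channels.

A cellular network is covered by neither theory. One shared receiver defeats the spectral condition, however far apart the cells are, and arbitrarily small gains between cells can destroy the potential. We are not aware of an earlier uniqueness condition for this setting which involves only the interference between different cells.

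Our main result is that the two theories are special cases of one. Let $\mb S$ be the matrix obtained from $\mb S^{\max}$ by setting to zero every entry whose two users share a receiver. \emph{If $\rho(\mb S)<1$, then the equilibrium is unique for almost all direct gains} (Theorem~\ref{thm:unique}). With one user per cell, this is the condition of \cite{SPB08}; with one cell, $\mb S=0$ and we recover the uniqueness theorem of \cite{MBML10}. The reason is a sensitivity estimate (Lemma~\ref{lem:lip}): when the noise in a cell changes, the displacement of each user obeys the same bound as if he were alone. This bound does not deteriorate as the gains approach a degenerate configuration.

We then show that the threshold $1$ is exact, in the worst case, for every set of gain bounds under which each cell has a user who is not heard elsewhere (Theorem~\ref{thm:sharp}). Here the forests of \cite{MBML10} work against uniqueness. A disturbance travels undiminished along a path of users, and each of them passes it on to the other cells. For the same reason, computing an equilibrium is PPAD-hard already for two cells whose mutual interference is a vanishing fraction of the noise (Theorem~\ref{thm:hard}).

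As for learning, the usual convergence proofs rely on a potential or on variational stability \cite{MBML10,MZ19}, and our game is in general neither potential nor monotone. We prove that every interior replicator orbit still converges to an equilibrium, for all gains, under a stronger spectral condition which depends on the bandwidths (Theorem~\ref{thm:rd}). The condition $\rho(\mb S)<1$ alone is not enough for this (Proposition~\ref{prop:unstable}). It does suffice, for almost all gains, if the receivers smooth their measurements of out-of-cell interference (Theorem~\ref{thm:track}).

Several of our tools are borrowed. Excluding cycles by genericity and using relative entropy as a Lyapunov function follow \cite{MBML10}; related genericity results hold for crowding games \cite{Mi00} and Fisher markets \cite{KLN23}. Decomposing the difference of two solutions is a classical device in the sensitivity analysis of network flows \cite{GV85}. We also use limits of logit equilibria \cite{MP95} and separation of time scales \cite{Bo97}. The hardness proof starts from the \textsc{Pure-Circuit} problem \cite{DFHM22} and uses threshold gates in the spirit of \cite{PP21}. Its new ingredient is the amplifier which makes these gates work at vanishing interference.

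\subsection*{Notational Conventions}
Users are indexed by $k,\ell$, cells by $c,d$, and channels by $\alpha,\beta$. Matrices are set in bold, and $\rho$ denotes the spectral radius. We write $x^{\pm}=\max\{\pm x,0\}$, and we equip $\R^{\act}$ with the norm
\[
\|x\|=\max\Big\{\sum\nolimits_{\alpha}x_{\alpha}^{+},\ \sum\nolimits_{\alpha}x_{\alpha}^{-}\Big\}
=\max_{\mathcal B\subseteq\act}\Big|\sum\nolimits_{\alpha\in\mathcal B}x_{\alpha}\Big|.
\]
The Euclidean norm is $|\cdot|_{2}$. Quotients of vectors are taken coordinatewise.

\section{The System Model}

There are $K$ single-antenna users, partitioned into \emph{cells}. Each cell has one single-antenna receiver, and $c(k)$ denotes the cell of user $k$. All cells use the same orthogonal channels $\act=\{1,\dots,A\}$, whose bandwidths $b_{\alpha}>0$ sum to $1$. User $k$ has a power budget $P_{k}>0$ and chooses an allocation in
\[
\Delta_{k}=\Big\{p_{k}\in\R^{\act}: p_{k\alpha}\geq0,\ \sum\nolimits_{\alpha}p_{k\alpha}=P_{k}\Big\}.
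\]
We put $\Delta=\prod_{k}\Delta_{k}$, and call $p\in\Delta$ \emph{interior} if all its coordinates are positive.

The gain from user $k$ to receiver $c$ on channel $\alpha$ is $g^{c}_{k\alpha}\geq0$. The \emph{direct gains} $g_{k\alpha}=g^{c(k)}_{k\alpha}$ are positive; the others are called \emph{cross gains}. Given noise levels $\sigma^{c}_{\alpha}>0$, the in-cell power, the \emph{noise floor} and the total power at receiver $c$ are
\[
R^{c}_{\alpha}(p)=\sum_{k\in c}g_{k\alpha}p_{k\alpha},\qquad
N^{c}_{\alpha}(p)=\sigma^{c}_{\alpha}+\sum_{\ell\notin c}g^{c}_{\ell\alpha}p_{\ell\alpha},\qquad
I^{c}_{\alpha}=R^{c}_{\alpha}+N^{c}_{\alpha}.
\]
Under single user decoding, the payoff of a user $k\in c$ is his spectral efficiency
\begin{equation}
u_{k}(p)=\sum_{\alpha}b_{\alpha}\log\Big(1+\frac{g_{k\alpha}p_{k\alpha}}{I^{c}_{\alpha}(p)-g_{k\alpha}p_{k\alpha}}\Big).
\end{equation}
This defines the game $\game$. Its \emph{inter-cell interference matrix} $\mb S$ is given by
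\begin{equation}
S_{k\ell}=
\begin{cases}
0,&c(k)=c(\ell),\\
\max_{\alpha}\ g^{c(k)}_{\ell\alpha}\big/g_{k\alpha},&c(k)\neq c(\ell).
\end{cases}
\end{equation}

The exceptional set in our almost sure statements is explicit.

\begin{definition}
A \emph{cycle} of a cell is a sequence $\alpha_{0},k_{1},\alpha_{1},\dots,k_{n},\alpha_{n}=\alpha_{0}$ of $n\geq2$ distinct channels and $n$ distinct users of that cell. Its \emph{gain} is $\prod_{i=1}^{n}g_{k_{i}\alpha_{i}}/g_{k_{i}\alpha_{i-1}}$. The direct gains are \emph{generic} if no cycle has gain $1$.
\end{definition}

Non-generic gains lie on finitely many algebraic hypersurfaces. Direct gains with a joint density are therefore almost surely generic. If every cell has a single user, there are no cycles and all gains are generic.

\begin{remark*}
A cell usually has many directions $z$ which leave its own received power unchanged \cite{MBML10}, but which change the noise floor of another cell. Let $z'$ be a direction in that other cell. The quadratic form of the game's Jacobian, evaluated at $tz+z'$, has no $t^{2}$ term but typically has a nonzero linear term. It is then indefinite, so $\game$ need not be monotone, however small the cross gains are.
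\end{remark*}

\section{Equilibrium Analysis}

\subsection{Nash Equilibrium Conditions}

The marginal payoffs of user $k$ are
\[
v_{k\alpha}(p)=\frac{\partial u_{k}}{\partial p_{k\alpha}}=\frac{b_{\alpha}g_{k\alpha}}{I^{c(k)}_{\alpha}(p)}.
\]
Since $u_{k}$ is concave in $p_{k}$, a profile is a Nash equilibrium exactly when every user transmits only on channels which maximize his marginal payoff.

Fix a cell $c$ and freeze its noise floor at a positive vector $\nu$. Its users then play a parallel MAC game with the convex potential
\[
\Phi_{c}(p;\nu)=-\sum\nolimits_{\alpha}b_{\alpha}\log\big(\nu_{\alpha}+R^{c}_{\alpha}(p)\big).
\]
We call the minimizers of $\Phi_{c}(\cdot\,;\nu)$ the \emph{cell equilibria at $\nu$}. They form a nonempty compact convex set, on which $R^{c}$ is constant by strict concavity of the logarithm. With
\begin{equation}\label{eq:prices}
y_{\alpha}=\frac{b_{\alpha}}{\nu_{\alpha}+R^{c}_{\alpha}(q)},\qquad
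\lambda_{k}=\max_{\alpha}g_{k\alpha}y_{\alpha},
\end{equation}
a profile $q$ of the cell is a cell equilibrium if and only if
\begin{equation}\label{eq:KKT}
g_{k\alpha}y_{\alpha}\leq\lambda_{k},\quad\text{with equality whenever }q_{k\alpha}>0.
\end{equation}
Let $F(p)$ be the set of profiles in which every cell $c$ plays a cell equilibrium at $N^{c}(p)$. The Nash equilibria of $\game$ are the profiles with $p\in F(p)$.

\begin{theorem}\label{thm:unique}
If the direct gains are generic and $\rho(\mb S)<1$, then $\game$ has a unique Nash equilibrium, whatever the budgets and noise levels. Moreover, $F$ is single-valued, and its iterates converge geometrically to this equilibrium.
\end{theorem}

\subsection{Representing Deviations as Flows}\label{sec:flows}

The graphs of \cite{MBML10} describe one power profile. We need a graph which describes the difference of two.

\begin{definition}
Let $q$ be a cell equilibrium with multipliers \eqref{eq:prices}, let $p$ be any profile of the same cell, and put $z=p-q$. The directed graph $\graph(p,q)$ has the channels and the cell's users as vertices. It has an arc $\alpha\to k$ if $z_{k\alpha}<0$, and an arc $k\to\alpha$ if $z_{k\alpha}>0$. In both cases the arc carries the flow $\lambda_{k}|z_{k\alpha}|$.
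\end{definition}

Because $\sum_{\alpha}z_{k\alpha}=0$, flow is conserved at every user, and the flow through $k$ is $\lambda_{k}\|z_{k}\|$. The net inflow at channel $\alpha$ is $e_{\alpha}=\sum_{k\in c}\lambda_{k}z_{k\alpha}$. It satisfies
\begin{equation}\label{eq:excess}
\sum\nolimits_{\alpha}e_{\alpha}=0,\qquad
e_{\alpha}\geq y_{\alpha}\big(R^{c}_{\alpha}(p)-R^{c}_{\alpha}(q)\big).
\end{equation}
Indeed, by \eqref{eq:KKT}, the two sides of the inequality differ by $\sum_{k\in c}(\lambda_{k}-g_{k\alpha}y_{\alpha})p_{k\alpha}\geq0$.

By the flow decomposition theorem \cite[Section~3.5]{AMO93}, the flow is a sum of nonnegative flows along simple directed cycles and simple directed paths. The paths start at channels, and those starting at $\alpha$ carry a total of $e_{\alpha}^{-}$.

\begin{lemma}\label{lem:lip}
Let the direct gains be generic, and let $q,q'$ be equilibria of the cell $c$ at the noise floors $\nu,\nu'$. Then
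\[
\|q'_{k}-q_{k}\|\leq\|(\nu'-\nu)/g_{k}\|\qquad\text{for every }k\in c.
\]
\end{lemma}

\begin{proof}
The idea is that power only moves towards channels which have improved in relative terms, so it cannot circulate.

Let $y',\lambda'$ be the multipliers of $q'$. Label the vertices of $\graph(q',q)$ by $\pi_{\alpha}=y'_{\alpha}/y_{\alpha}$ and $\pi_{\ell}=\lambda'_{\ell}/\lambda_{\ell}$. If $\alpha\to\ell$ is an arc, then $q_{\ell\alpha}>0$. Hence $\lambda_{\ell}=g_{\ell\alpha}y_{\alpha}$ and $\lambda'_{\ell}\geq g_{\ell\alpha}y'_{\alpha}$, so $\pi_{\alpha}\leq\pi_{\ell}$. If $\ell\to\beta$ is an arc, then $q'_{\ell\beta}>0$. Hence $\lambda'_{\ell}=g_{\ell\beta}y'_{\beta}$ and $\lambda_{\ell}\geq g_{\ell\beta}y_{\beta}$, so $\pi_{\ell}\leq\pi_{\beta}$. Thus $\pi$ is nondecreasing along arcs.

On a directed cycle all these inequalities would be equalities. We would then have $g_{\ell\alpha}=\lambda_{\ell}/y_{\alpha}$ on each of its arcs, and the cycle would have gain $1$. So there is no directed cycle, and the decomposition consists of paths only.

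Now fix $k$. Exchanging $q$ and $q'$ inverts $\pi$ and leaves the claim unchanged, so we may assume that $\pi_{k}\leq1$. A path through $k$ then starts at a channel with $\pi_{\alpha}\leq1$, that is, with $\nu'_{\alpha}+R^{c}_{\alpha}(q')\geq\nu_{\alpha}+R^{c}_{\alpha}(q)$. At such a channel, \eqref{eq:excess} gives $e_{\alpha}^{-}\leq y_{\alpha}(\nu'_{\alpha}-\nu_{\alpha})^{+}$. Therefore
\[
\lambda_{k}\|q'_{k}-q_{k}\|
\leq\sum_{\alpha:\,\pi_{\alpha}\leq1}e_{\alpha}^{-}
\leq\sum_{\alpha}y_{\alpha}(\nu'_{\alpha}-\nu_{\alpha})^{+}
\leq\lambda_{k}\sum_{\alpha}\frac{(\nu'_{\alpha}-\nu_{\alpha})^{+}}{g_{k\alpha}}.
\]
The last step applies \eqref{eq:KKT} on all channels, including those which $k$ does not use.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Lemma~\ref{lem:lip} with $\nu=\nu'$ shows that $F$ is single-valued. For $k\in c$, the vector $(N^{c}(p')-N^{c}(p))/g_{k}$ is the sum over $\ell\notin c$ of the vectors $p'_{\ell}-p_{\ell}$, each multiplied coordinatewise by numbers in $[0,S_{k\ell}]$. The lemma thus gives
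\[
\|F_{k}(p')-F_{k}(p)\|\leq\sum\nolimits_{\ell}S_{k\ell}\,\|p'_{\ell}-p_{\ell}\|.
\]
Choose $\kappa\in(\rho(\mb S),1)$ and let $w=(\kappa\mb I-\mb S)^{-1}\mb 1$. Then $w$ is positive and $\mb Sw\leq\kappa w$. Hence $F$ is a $\kappa$-contraction of $\Delta$ for the norm $\|p\|_{w}=\max_{k}\|p_{k}\|/w_{k}$, and the theorem follows.
\end{proof}

\subsection{Beyond the Threshold}

The geometry of a network typically provides bounds on its gains. We say that a network \emph{obeys the bounds $h$} if
\[
g_{k\alpha}\geq h_{k}>0\quad\text{and}\quad g^{c}_{k\alpha}\leq h^{c}_{k}\qquad\text{for all $k$, $\alpha$ and $c\neq c(k)$.}
\]
Then $\mb S\leq\mb S(h)$ entrywise, where $S_{k\ell}(h)=h^{c(k)}_{\ell}/h_{k}$ for users in different cells, and $S_{k\ell}(h)=0$ otherwise. The matrix $\mb S(h)$ is diagonally similar to the one with entries $h^{c(k)}_{\ell}/h_{\ell}$, whose rows depend only on $c(k)$. It follows that
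\begin{equation}\label{eq:T}
\rho(\mb S(h))=\rho(\mb T),\qquad\text{where }T_{cc}=0\text{ and }T_{cd}=\sum\nolimits_{\ell\in d}h^{c}_{\ell}/h_{\ell}\text{ for }c\neq d.
\end{equation}
By Theorem~\ref{thm:unique}, if $\rho(\mb T)<1$, then every network with generic gains which obeys $h$ has a unique equilibrium. For the converse, call a user \emph{silent} if all his cross bounds $h^{c}_{k}$ are zero.

\begin{theorem}\label{thm:sharp}
Suppose that every cell has a silent user and that $\rho(\mb S(h))>1$. Then, for a suitable number of channels of equal bandwidth and suitable budgets and noise levels, there is a network obeying $h$ with at least two Nash equilibria. It still has at least two after any sufficiently small perturbation of its gains.
\end{theorem}

The entries of $\mb T$ are sums over users, even though those users may transmit on different channels. One might hope to replace the condition by a bound on the total interference on each channel. The next theorem shows that no fixed bound of this kind makes the game tractable, unless all of PPAD can be solved in polynomial time. (The equilibrium conditions are linear once the supports are fixed, so games with rational data have rational equilibria.)

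\begin{theorem}\label{thm:hard}
Consider networks with two cells, $K$ users, equal bandwidths, and generic direct gains in $[1/2,1]$.
\begin{enumerate}
\item If all cross gains are less than $1/K$, then $\rho(\mb S)<1$ and the equilibrium is unique.
\item For every fixed $\delta\in(0,1)$, it is PPAD-hard to compute an exact Nash equilibrium when all cross gains are at most $K^{-1+\delta}$. This holds even if the budgets lie in $[1,4]$, the noise levels lie in $[6,7]$, and $N^{c}_{\alpha}(p)-\sigma^{c}_{\alpha}\leq K^{-1+\delta}$ for all $c$, $\alpha$ and $p$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{apx:amp}.

\section{Convergence to Equilibrium}

Iterating $F$ requires each cell to solve a MAC game at every step. The replicator dynamics used in \cite{MBML10} only require each user to know his own marginal payoffs:
\begin{equation}\label{eq:RD}
\dot p_{k\alpha}=p_{k\alpha}\Big(v_{k\alpha}(p)-P_{k}^{-1}\sum\nolimits_{\beta}p_{k\beta}v_{k\beta}(p)\Big).
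\end{equation}
Let $b=\min_{\alpha}b_{\alpha}$, and let $\bar{\mb S}$ be the matrix indexed by cells with entries $\bar S_{cd}=\max_{k\in c,\,\ell\in d}S_{k\ell}$.

\begin{theorem}\label{thm:rd}
Suppose that
\[
\textup{(i)}\ \ \rho(\mb S)^{2}<\frac{3b}{8}
\qquad\text{or}\qquad
\textup{(ii)}\ \ \rho(\bar{\mb S})^{2}<\frac{3b}{4A}.
\]
Then every interior orbit of \eqref{eq:RD} converges to a Nash equilibrium, whether or not the direct gains are generic. If they are generic, the equilibrium is unique.
\end{theorem}

The mechanism is that an orbit cannot keep more than an exponentially small amount of flow on cycles. This removes the directions responsible for the failure of monotonicity.

\begin{remark*}
For equal bandwidths, it is enough that $\rho(\mb S)\leq0.61/\sqrt{A}$ or $\rho(\bar{\mb S})\leq0.86/A$. The second bound does not involve the number of users. As a condition for uniqueness it is optimal up to its constant, since Appendix~\ref{apx:sharp} gives two-cell networks with arbitrarily large $A$, several equilibria and $\rho(\bar{\mb S})\leq144/A$.
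\end{remark*}

The hypothesis of Theorem~\ref{thm:rd} cannot be relaxed to that of Theorem~\ref{thm:unique}.

\begin{proposition}\label{prop:unstable}
There is a network with generic direct gains and $\rho(\mb S)<1$ in which the initial conditions whose orbits under \eqref{eq:RD} converge to the equilibrium have Lebesgue measure zero.
\end{proposition}

A change at the receivers removes this obstruction. Suppose that each receiver can measure its in-cell power separately, and keeps a running estimate $\nu^{c}$ of its noise floor:
\begin{equation}\label{eq:filter}
\dot\nu^{c}=\mu(t)\big(N^{c}(p)-\nu^{c}\big),\qquad\nu^{c}(0)=N^{c}(p(0)).
\end{equation}
It reports $\nu^{c}+R^{c}(p)$ to its users, who follow \eqref{eq:RD} with $v_{k\alpha}$ replaced by
\begin{equation}\label{eq:vhat}
\hat v_{k\alpha}=\frac{b_{\alpha}g_{k\alpha}}{\nu^{c}_{\alpha}+R^{c}_{\alpha}(p)},\qquad k\in c.
\end{equation}
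No information is exchanged between cells. For a single cell, the scheme coincides with \eqref{eq:RD}.

\begin{theorem}\label{thm:track}
Let the direct gains be generic and let $\rho(\mb S)<1$. Let $\mu$ be continuous and positive, with $\int_{0}^{\infty}\mu=\infty$ and $t\mu(t)\to0$. Then the scheme \eqref{eq:filter}--\eqref{eq:vhat} converges to the unique Nash equilibrium from every interior initial profile.
\end{theorem}

One may take $1/\mu(t)=(t+2)\log(t+2)$. Such an estimate adapts slowly, and we claim no rate of convergence. The results of this section are proved in Appendix~\ref{apx:conv}.

\section{Conclusions}

For almost all direct gains, a spectral condition on the inter-cell interference alone ensures that the uplink power allocation game has a unique equilibrium and that this equilibrium can be learned locally. When every cell has a silent user, no larger threshold is valid. Competition within a cell does not raise the bound on any one user's reaction, but it can make many users react together. This is why the cross gains that two cells can tolerate in the worst case are of order $1/K$.

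Three questions remain open. We do not know whether the factor $b$ in Theorem~\ref{thm:rd}(i) can be replaced by an absolute constant. We do not know whether user-by-user waterfilling converges when $\rho(\mb S)$ is small. Finally, our negative results concern specially chosen gains, and typical fading channels may tolerate much more interference.

\appendix

\section{Proofs of the Convergence Results}\label{apx:conv}

\subsection{Proof of Theorem~\ref{thm:rd}}

Fix an interior orbit $p(t)$.

\smallskip\noindent\emph{Step 1: the candidate limit.}
Let $\mathcal M$ be the set of profiles of the form
\[
p_{k\alpha}=P_{k}\,\frac{p_{k\alpha}(0)\exp\big(g_{k\alpha}Y^{c(k)}_{\alpha}\big)}{\sum_{\beta}p_{k\beta}(0)\exp\big(g_{k\beta}Y^{c(k)}_{\beta}\big)},\qquad Y^{c}_{\alpha}\in\R.
\]
Integrating \eqref{eq:RD} shows that $p(t)\in\mathcal M$, with $Y^{c}_{\alpha}(t)=\int_{0}^{t}b_{\alpha}/I^{c}_{\alpha}(p(\tau))\,d\tau$. Since $I$ is bounded, each $Y^{c}_{\alpha}(t)$ is at least a positive constant times $t$.

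For $T>0$, send $p\in\Delta$ to the element of $\mathcal M$ with $Y^{c}_{\alpha}=Tb_{\alpha}/I^{c}_{\alpha}(p)$. By Brouwer's theorem, this map has a fixed point $q^{T}\in\mathcal M$. Let $q$ be the limit of $q^{T}$ along some sequence $T\to\infty$. If $v_{k\alpha}(q)<v_{k\beta}(q)$, then $q^{T}_{k\alpha}/q^{T}_{k\beta}\to0$ along this sequence, so $q_{k\alpha}=0$. Hence $q$ is a Nash equilibrium.

Write $y^{c}_{\alpha}=b_{\alpha}/I^{c}_{\alpha}(q)$ and $\lambda_{k}$ for its multipliers, and put $z=p(t)-q$. In Steps 2 and 3 we work in one cell $c$ and drop the superscript.

\smallskip\noindent\emph{Step 2: cycles carry exponentially little flow.}
Let $\alpha_{0}\to k_{1}\to\alpha_{1}\to\dots\to\alpha_{n}=\alpha_{0}$ be a simple directed cycle of $\graph(p(t),q)$, with $t>0$. Since $q_{k_{i}\alpha_{i-1}}>0$, condition \eqref{eq:KKT} gives
\[
g_{k_{i}\alpha_{i}}y_{\alpha_{i}}\leq\lambda_{k_{i}}=g_{k_{i}\alpha_{i-1}}y_{\alpha_{i-1}}.
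\]
So the cycle has gain at most $1$, and gain $1$ forces equality for every $i$.

Suppose that the gain is $1$. For large $T$ in our sequence, $p(t)-q^{T}$ has the same strict signs as $z$ on the arcs of the cycle. Both $p(t)$ and $q^{T}$ lie in $\mathcal M$, so $\log(p_{k\alpha}(t)/q^{T}_{k\alpha})=C_{k}+g_{k\alpha}W_{\alpha}$ for some numbers $C_{k}$ and $W_{\alpha}$. The signs then give
\[
C_{k_{i}}+\lambda_{k_{i}}W_{\alpha_{i-1}}/y_{\alpha_{i-1}}<0<C_{k_{i}}+\lambda_{k_{i}}W_{\alpha_{i}}/y_{\alpha_{i}}.
\]
Thus $W/y$ increases strictly all around the cycle, which is impossible.

The gain is therefore less than $1$. As there are finitely many cycles, it is at most $\omega^{A}$ for some $\omega\in(0,1)$ independent of $t$. The gain is also the product of the $n\leq A$ ratios
\[
\frac{g_{k_{i}\alpha_{i}}Y_{\alpha_{i}}(t)}{g_{k_{i}\alpha_{i-1}}Y_{\alpha_{i-1}}(t)},
\]
so one of them is at most $\omega$. For that $i$, the formula defining $\mathcal M$ gives
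\[
0<z_{k_{i}\alpha_{i}}\leq p_{k_{i}\alpha_{i}}(t)
=O\big(\exp(-(1-\omega)g_{k_{i}\alpha_{i-1}}Y_{\alpha_{i-1}}(t))\big)=O(e^{-at})
\]
for a constant $a>0$.

Hence the cycles in the decomposition of Section~\ref{sec:flows} carry a total of $O(e^{-at})$. The paths carry a total of $M_{c}=\sum_{\alpha}e_{\alpha}^{-}$. Consequently,
\begin{equation}\label{eq:through}
\text{the flow into, or out of, any vertex is at most }M_{c}+O(e^{-at}).
\end{equation}

\smallskip\noindent\emph{Step 3: the entropy of a cell.}
Let $H_{c}=\sum_{k\in c}\sum_{\alpha}q_{k\alpha}\log(q_{k\alpha}/p_{k\alpha}(t))\geq0$, and set
\[
r_{\alpha}=\frac{R_{\alpha}(p)-R_{\alpha}(q)}{I_{\alpha}(q)},\qquad
s_{\alpha}=\frac{N_{\alpha}(p)-N_{\alpha}(q)}{I_{\alpha}(q)},\qquad
x_{\alpha}=\frac{e_{\alpha}}{b_{\alpha}}.
\]
Then $1+s_{\alpha}>0$ and $1+r_{\alpha}+s_{\alpha}>0$. By \eqref{eq:excess}, $x_{\alpha}\geq r_{\alpha}$ and $\sum_{\alpha}b_{\alpha}x_{\alpha}=0$. Since $r/(1+r+s)$ is increasing in $r$ on this range,
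\[
\dot H_{c}=\sum_{k\in c}\sum_{\alpha}z_{k\alpha}v_{k\alpha}(p)
=\sum_{\alpha}\frac{b_{\alpha}r_{\alpha}}{1+r_{\alpha}+s_{\alpha}}
\leq\sum_{\alpha}b_{\alpha}\Big(\frac{x_{\alpha}}{1+x_{\alpha}+s_{\alpha}}-x_{\alpha}\Big).
\]
We claim that, whenever $1+s>0$ and $1+x+s>0$,
\[
\frac{x}{1+x+s}-x\leq s^{2}-\tfrac34(x^{-})^{2}.
\]
If $x<0$, the inequality $1/(1+x+s)\geq1-x-s$ bounds the left side by $-x^{2}-xs\leq s^{2}-\frac34x^{2}$. If $x\geq0$ and $x+s\geq0$, the left side is nonpositive. If $0\leq x<-s$, it is the product of $x/(1+x+s)\leq|s|$ and $|x+s|\leq|s|$. This proves the claim.

By Jensen's inequality, $\sum_{\alpha}b_{\alpha}(x_{\alpha}^{-})^{2}\geq M_{c}^{2}$. Restoring the superscript, we obtain
\begin{equation}\label{eq:Hdot}
\dot H_{c}\leq-\tfrac34M_{c}^{2}+b^{-1}|f^{c}|_{2}^{2},
\qquad
f^{c}_{\alpha}=b_{\alpha}s_{\alpha}=\sum_{\ell\notin c}y^{c}_{\alpha}g^{c}_{\ell\alpha}z_{\ell\alpha}.
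\end{equation}

\smallskip\noindent\emph{Step 4: coupling the cells.}
By \eqref{eq:KKT}, $0\leq y^{c}_{\alpha}g^{c}_{\ell\alpha}\leq\lambda_{k}S_{k\ell}$ for all $k\in c$ and $\ell\notin c$.

In case (i), put $X_{k}=M_{c(k)}/\lambda_{k}$ and $V_{k}=H_{c(k)}/\lambda_{k}^{2}$. By \eqref{eq:through}, $|z_{\ell}|_{2}\leq\sqrt2\,\|z_{\ell}\|\leq\sqrt2\,X_{\ell}+O(e^{-at})$. Hence
\[
|f^{c}|_{2}\leq\sqrt2\,\lambda_{k}(\mb SX)_{k}+O(e^{-at})\qquad\text{for every }k\in c.
\]
In this case, let $\mb L=\sqrt{2/b}\;\mb S$.

In case (ii), put $\lambda_{c}=\min_{k\in c}\lambda_{k}$, $X_{c}=M_{c}/\lambda_{c}$ and $V_{c}=H_{c}/\lambda_{c}^{2}$. For $\ell\in d\neq c$ we have $y^{c}_{\alpha}g^{c}_{\ell\alpha}\leq(\lambda_{c}\bar S_{cd}/\lambda_{d})\lambda_{\ell}$. The contribution of cell $d$ to $f^{c}_{\alpha}$ is therefore, in absolute value, at most $\lambda_{c}\bar S_{cd}/\lambda_{d}$ times the larger of that cell's inflow and outflow at $\alpha$. By \eqref{eq:through},
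\[
|f^{c}|_{2}\leq\sqrt A\,\lambda_{c}(\bar{\mb S}X)_{c}+O(e^{-at}).
\]
In this case, let $\mb L=\sqrt{A/b}\;\bar{\mb S}$.

In both cases $X$ is bounded and $\rho(\mb L)^{2}<3/4$, and \eqref{eq:Hdot} becomes
\[
\dot V_{i}\leq-\tfrac34X_{i}^{2}+(\mb LX)_{i}^{2}+O(e^{-at}).
\]
Choose $\kappa>\rho(\mb L)$ with $\kappa^{2}<3/4$. As in the proof of Theorem~\ref{thm:unique}, there are positive vectors $\phi,\psi$ with $\mb L\phi\leq\kappa\phi$ and $\mb L^{\top}\psi\leq\kappa\psi$. The Cauchy--Schwarz inequality gives $(\mb LX)_{i}^{2}\leq\kappa\phi_{i}\sum_{j}L_{ij}X_{j}^{2}/\phi_{j}$. With $w_{i}=\psi_{i}/\phi_{i}$, we get
\[
\frac{d}{dt}\sum\nolimits_{i}w_{i}V_{i}\leq-\big(\tfrac34-\kappa^{2}\big)\sum\nolimits_{i}w_{i}X_{i}^{2}+O(e^{-at}).
\]
Since $V_{i}\geq0$, each $M_{c}$ is square integrable on $[0,\infty)$. By \eqref{eq:through}, so is each $\|p_{k}(t)-q_{k}\|$. As $\dot p$ is bounded, $p(t)\to q$.

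The construction of $q$ in Step 1 was needed only to exclude cycles of gain $1$. For generic gains, the argument applies to every Nash equilibrium $q$. An orbit has only one limit, so the equilibrium is then unique.\qed

\subsection{Proof of Proposition~\ref{prop:unstable}}

Arrange an even number of cells in a ring, and let $\tau>0$ be small. There are five channels: the first four have bandwidth $b$ and the fifth has bandwidth $b/\tau$. Even cells list the channels in the order $(1,2,3,4,5)$, and odd cells in the order $(4,2,3,1,5)$.

Each cell has four users. User $j$ has budget $4m_{j}$, where $(m_{1},\dots,m_{4})=(1,2,1/\tau,1/\tau)$. His direct gain is $1$ at positions $j$ and $j+1$ of the list, and lies in $(0.99,1)$ elsewhere. The links of gain $1$ form a path, so the other gains can be chosen to make the direct gains generic. User $3$ is heard by the next cell with gain $\varepsilon=0.95$ at his positions $3$ and $4$, which are positions $3$ and $1$ of that cell. All other cross gains vanish. Each row of $\mb S$ has one nonzero entry, so $\rho(\mb S)\leq0.95/0.99<1$.

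Let $q$ be the profile in which each user splits his power equally between his two positions. Choose the noise levels so that $I^{c}_{\alpha}(q)=\Lambda b_{\alpha}$ for all $c$ and $\alpha$, with $\Lambda$ a large constant. Then $q$ is the Nash equilibrium.

The face of $\Delta$ with the same support as $q$ is invariant. On this face, let $x_{j}$ be the power which user $j$ has moved from position $j$ to position $j+1$. After rescaling time by the factor $\Lambda^{2}b$, the linearization of \eqref{eq:RD} in one cell is
\begin{align*}
\dot x_{1}&=-2x_{1}+x_{2}+w,&
\tfrac12\dot x_{2}&=x_{1}-2x_{2}+x_{3}+w,\\
\tau\dot x_{3}&=x_{2}-2x_{3}+x_{4}-w,&
\tau\dot x_{4}&=x_{3}-(1+\tau)x_{4},
\end{align*}
where $w$ is $\varepsilon$ times the variable $x_{3}$ of the preceding cell.

Consider solutions proportional to $e^{\zeta t}$ with $\operatorname{Re}\zeta\geq0$. The symmetric matrix acting on $x$ on the right is negative definite for every $\tau\geq0$. The equations therefore determine $x$ from $w$, and $x_{3}=\Gamma_{\tau}(\zeta)w$ with $\Gamma_{\tau}(\zeta)$ analytic in $\zeta$ and continuous in $(\tau,\zeta)$. Elimination at $\tau=0$ gives
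\[
\Gamma_{0}(\zeta)=-\frac{\zeta^{2}+4\zeta}{\zeta^{2}+4\zeta+2},\qquad
|\varepsilon\Gamma_{0}(2i)|^{2}=0.95^{2}\cdot\frac{20}{17}>1.
\]
For small $\tau>0$, then, $|\varepsilon\Gamma_{\tau}|$ exceeds $1$ somewhere in the open right half-plane, while $\Gamma_{\tau}(\zeta)\to0$ as $\zeta\to\infty$. The image of that half-plane under $\varepsilon\Gamma_{\tau}$ is open and connected, so it contains an arc of the unit circle, and hence a root of unity $\varepsilon\Gamma_{\tau}(\zeta)$.

Take the number of cells to be an even multiple of the order of this root. The solution then closes up around the ring, so the linearization at $q$ has the eigenvalue $\zeta$, with $\operatorname{Re}\zeta>0$. By the center-stable manifold theorem \cite{Sh87}, an orbit converging to $q$ eventually lies in a fixed $C^{1}$ submanifold of positive codimension. Its initial point thus lies in one of countably many diffeomorphic images of that submanifold.\qed

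\subsection{Proof of Theorem~\ref{thm:track}}

Since $N^{c}$ is affine, $\nu^{c}=N^{c}(\bar p)$, where $\bar p(t)\in\Delta$ solves $\dot{\bar p}=\mu(t)(p-\bar p)$ with $\bar p(0)=p(0)$. Put $\Phi(p;\bar p)=\sum_{c}\Phi_{c}(p;N^{c}(\bar p))$. This function is smooth on $\Delta^{2}$ and convex in $p$. Its unique minimizer in $p$ is $F(\bar p)$, and $\hat v=-\nabla_{p}\Phi$. We first show that the gap
\[
E(T)=\Phi\big(p(T);\bar p(T)\big)-\Phi\big(F(\bar p(T));\bar p(T)\big)
\]
tends to zero.

Fix $\varepsilon\in(0,1)$. Since $t\mu(t)\to0$, the total variation of $\bar p$ on $[\varepsilon T,T]$ is $o(1)$ as $T\to\infty$. Moreover, $\langle\hat v,\dot p\rangle\geq0$, because this is a sum of variances with positive weights. Hence, uniformly for $t\in[\varepsilon T,T]$,
\[
\Phi(p(t);\bar p(t))\geq\Phi(p(T);\bar p(T))-o(1).
\]
Let $q'=F(\bar p(T))$ and $H(t)=\sum_{k,\alpha}q'_{k\alpha}\log(q'_{k\alpha}/p_{k\alpha}(t))\geq0$. On the same interval, convexity gives
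\[
\dot H=\langle p-q',\hat v\rangle\leq\Phi(q';\bar p(t))-\Phi(p(t);\bar p(t))\leq-E(T)+o(1).
\]
The functions $\log p_{k\alpha}(t)$ have bounded derivatives, so $H(\varepsilon T)\leq C(1+\varepsilon T)$ with $C$ independent of $\varepsilon$ and $T$. Integrating over $[\varepsilon T,T]$ gives $\limsup E(T)\leq C\varepsilon/(1-\varepsilon)$. As $\varepsilon$ is arbitrary, $E(T)\to0$.

By compactness, continuity of $F$ and uniqueness of the minimizer, it follows that $p(t)-F(\bar p(t))\to0$. Let $q$ be the Nash equilibrium, and let $\kappa$ and $\|\cdot\|_{w}$ be as in the proof of Theorem~\ref{thm:unique}. Since $\int_{0}^{\infty}\mu=\infty$, the point $\bar p(t)$ is an average of past values of $p$ in which the weight of any bounded time interval tends to zero. Therefore
\[
\limsup\|\bar p-q\|_{w}\leq\limsup\|p-q\|_{w}
=\limsup\|F(\bar p)-q\|_{w}\leq\kappa\limsup\|\bar p-q\|_{w}.
\]
All these quantities are finite and $\kappa<1$, so they vanish.\qed

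\section{Proofs of Sharpness and Hardness}\label{apx:amp}

All bandwidths in this appendix are equal.

\subsection{An Amplifier}

An \emph{amplifier} consists of users $1,\dots,n+1$ of one cell, with $n\geq1$, and three disjoint sets of channels: a set $\inp$ of \emph{inputs}, a \emph{chain} $\alpha_{1},\dots,\alpha_{n}$, and a \emph{sink} of $G$ channels. It has parameters $D>0$ and $\theta$ such that $P:=D|\inp|-\theta\geq1$.
\begin{itemize}
\item User $1$ has budget $P$, and direct gain $1$ on $\inp$ and on $\alpha_{1}$.
\item For $2\leq j\leq n$, user $j$ has budget $1$, and direct gain $1$ on $\alpha_{j-1}$ and $\alpha_{j}$.
\item User $n+1$ has budget $1$, and direct gain $1$ on $\alpha_{n}$ and on the sink.
\item All other direct gains are \emph{weak}, meaning at most a constant $\gamma<1$.
\end{itemize}
A cell may consist of several amplifiers with disjoint channel sets and a common $D$. The noise at its receiver is $\sigma-D$ on its inputs, $\sigma-1$ on its chains, and $\sigma$ elsewhere. We require, for each amplifier, that
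\begin{equation}\label{eq:sigma}
\gamma(\sigma+P)<\sigma-\max\{1,D\}.
\end{equation}
The receiver hears other cells only on its inputs.

Let $s_{\alpha}\geq0$ be the out-of-cell power received on $\alpha\in\inp$, and put
\[
\xi=\sum_{\alpha\in\inp}\min\{s_{\alpha},D\}-\theta=P-\sum_{\alpha\in\inp}(D-s_{\alpha})^{+},
\qquad\eta=\frac{|\inp|+n}{G}.
\]
For $j\leq n$, let $x_{j}$ be the power of user $j$ on $\alpha_{j}$. Let $x_{n+1}$ be the total power of user $n+1$ on the sink. The next lemma says that every user reproduces the signal $\xi$.

\begin{lemma}\label{lem:amp}
In every cell equilibrium, $\min\{\xi,1\}-\eta\leq x_{j}\leq\xi^{+}$ for $j=1,\dots,n+1$.
\end{lemma}

\begin{proof}
Minimize the cell's potential over the profiles which use no weak link. At the minimizer, every channel receives at least $\sigma-\max\{1,D\}$, and every user has gain $1$ on a chain channel which receives at most $\sigma+P$. By \eqref{eq:sigma}, every weak link is strictly suboptimal, so this minimizer is a cell equilibrium. All cell equilibria have the same received powers. Hence none of them uses a weak link.

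Call $I_{\alpha}-\sigma$ the \emph{level} of channel $\alpha$. Among his channels of gain $1$, a user transmits only on those of lowest level. The level of $\alpha_{j}$ is $L_{j}=x_{j}-x_{j+1}$, and all sink channels have level $L_{n+1}=x_{n+1}/G\in[0,1/G]$. Thus, for $j\geq2$,
\begin{equation}\label{eq:levels}
L_{j-1}<L_{j}\ \Rightarrow\ x_{j}=0,\qquad L_{j-1}>L_{j}\ \Rightarrow\ x_{j}=1.
\end{equation}

For the upper bound, let $j$ be the first index which maximizes $x_{j}$. Then $L_{j}\geq0$. If $j\geq2$, then $L_{j-1}<0$, and \eqref{eq:levels} contradicts $x_{j}>x_{j-1}$. So $j=1$. If $x_{1}>0$, every input has level at least $L_{1}\geq0$. User $1$ then spends at least $(D-s_{\alpha})^{+}$ on each input, so $x_{1}\leq\xi$.

For the lower bound, let $j$ be the first index which minimizes $x_{j}+j/G$. Then $L_{j}\leq1/G$. If $j\geq2$, then $L_{j-1}>1/G$, so $x_{j}=1$. If $j=1$, user $1$ spends at most $(D-s_{\alpha})^{+}+1/G$ on each input, so $x_{1}\geq\xi-|\inp|/G$. In both cases, $x_{i}\geq x_{j}-n/G\geq\min\{\xi,1\}-\eta$ for all $i$.
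\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{apx:sharp}

By changing each user's unit of power, we may assume that $h_{k}=1$ for all $k$. By \eqref{eq:T}, we can choose $\gamma<1$ with $r:=\gamma\rho(\mb T)>1$. Let $w\geq0$ be a Perron vector of $\mb T$, scaled so that $\max_{c}w_{c}=1/r$, and let $w_{*}$ be its smallest positive entry.

Turn each cell with at least two users into one amplifier, with a silent user in the last place, its own chain and sink, and weak gains equal to $\gamma$. There are at least two such cells, because $\rho(\mb T)>0$. Any other cell consists of one silent user and plays no role; give him direct gains $1$, and any budget and noise levels. The inputs of an amplifier are the chain channels of all the other amplifiers.

Call a user $\ell$ \emph{active} if he has a place $j\leq n$ in his amplifier, and write $x_{\ell}$ for his power on its chain channel $\alpha_{j}$. On that channel, give him the cross gain $\gamma h^{c}_{\ell}$ to each other receiver $c$. All remaining cross gains are zero.

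Take $D\geq2$ larger than all the $h^{c}_{\ell}$. Choose a common $\theta\in(0,1]$, and sinks large enough, so that every amplifier satisfies
\begin{equation}\label{eq:margin}
\theta+\eta<(r-1)w_{*}.
\end{equation}
Then choose $\sigma$ to satisfy \eqref{eq:sigma}. Dividing all gains and noise levels by $\gamma$ leaves the game unchanged and yields a network which obeys $h$.

Pick $\varepsilon\in(0,w_{*})$ with $\varepsilon\sum_{\ell\notin c}h^{c}_{\ell}\leq\theta$ for all $c$, and define
\begin{align*}
B_{0}&=\{p\in\Delta: x_{\ell}\leq\varepsilon\text{ for all active }\ell\},\\
B_{1}&=\{p\in\Delta: x_{\ell}\geq w_{c(\ell)}\text{ for all active $\ell$ with }w_{c(\ell)}>0\}.
\end{align*}
These sets are nonempty, compact and convex. They are disjoint, because $\mb Tw\neq0$ implies that some active user has $w_{c(\ell)}\geq w_{*}$.

If $p\in B_{0}$, every amplifier has $\xi\leq0$. By Lemma~\ref{lem:amp}, $x_{\ell}=0<\varepsilon$ throughout $F(p)$. If $p\in B_{1}$, the amplifier of cell $c$ has
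\[
\xi\geq\gamma(\mb Tw)_{c}-\theta=rw_{c}-\theta.
\]
Since $rw_{c}\leq1$, the lemma and \eqref{eq:margin} give $x_{\ell}\geq rw_{c}-\theta-\eta>w_{c}$ throughout $F(p)$, for every active $\ell\in c$ with $w_{c}>0$.

So $F$ maps each $B_{i}$ into itself, with the defining inequalities strict. The correspondence $F$ has nonempty compact convex values, and its graph is closed jointly in the profile and the gains. By compactness, $F(B_{i})\subseteq B_{i}$ remains true for all nearby gains. Kakutani's theorem then gives a Nash equilibrium in each $B_{i}$.\qed

\begin{remark*}
Take two cells, each with $n$ active users of cross bound $8/n$. The choices $\gamma=1/2$, $\theta=1/4$ and $G=8n$ give $r=4$ and $w_{*}=\eta=1/4$, so \eqref{eq:margin} holds. The resulting network has $A=18n$ channels and $\rho(\bar{\mb S})\leq8/n=144/A$.
\end{remark*}

\subsection{Proof of Theorem~\ref{thm:hard}}

For the first part, let the cells have $K_{1}$ and $K_{2}$ users, and let $\varepsilon<1/K$ be the largest cross gain. By \eqref{eq:T}, $\rho(\mb S)\leq2\varepsilon\sqrt{K_{1}K_{2}}\leq\varepsilon K<1$.

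For the second part we reduce from \textsc{Pure-Circuit}. An instance consists of a set $V$ of nodes and a set of gates, each node being an output of exactly one gate. One must assign a value in $\{0,1,\bot\}$ to every node, subject to the following rules.
\begin{itemize}
\item NOT: if the input is $0$ or $1$, the output is its negation.
\item NOR: if both inputs are $0$, the output is $1$; if some input is $1$, the output is $0$.
\item PURIFY: at least one of the two outputs is in $\{0,1\}$; if the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
The interaction graph has an edge from each input of a gate to each of its outputs. The problem is PPAD-complete even when this graph is bipartite and all in-degrees and out-degrees are at most $2$ \cite[Corollary~2.3]{DFHM22}.

\smallskip\noindent\emph{The network.}
Let $m=(16|V|)^{\lceil1/\delta\rceil}$. The two cells are the two sides of the bipartition. For each node, build an amplifier in its cell with a new chain and sink, and with
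\[
n=2m+1,\qquad G=4(4m+1),\qquad D=4/m.
\]
Split $\alpha_{2},\dots,\alpha_{n}$ into two blocks of $m$ channels, and give each outgoing edge of the node a block of its own. The inputs of a node are the blocks of its incoming edges. These are chain channels of the other cell, so amplifiers in the same cell have disjoint channel sets. Also $\eta\leq1/4$.

On each channel $\alpha_{j}$ of an edge's block, one user of the amplifier owning that chain has cross gain $4/m$. It is user $j$ if the edge belongs to a PURIFY gate, and user $j+1$ otherwise. All other cross gains are zero. These users have budget $1$, so $s_{\alpha}\leq D$ in every profile.

Set $\theta=1$ for the output of a NOT gate and $\theta=6$ for the output of a NOR gate. For the two outputs of a PURIFY gate, set $\theta=0$ and $\theta=2$. Then $P\in\{2,3,4\}$.

Give the weak links the gains $(\pi+1)/(2\pi)$, where $\pi$ runs through successive primes starting from $13$, one for each link. These gains lie in $[1/2,7/13]$, so \eqref{eq:sigma} holds with $\gamma=7/13$ and $\sigma=7$. The links of gain $1$ form a forest in each cell, so every cycle contains a weak link. The largest prime attached to a cycle cannot cancel from its gain. The direct gains are thus generic.

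The network has polynomial size, and $K=(2m+2)|V|\leq4m|V|$. Hence $4K^{1-\delta}\leq16|V|m^{1-\delta}\leq m$, that is, $4/m\leq K^{-1+\delta}$. All the bounds in the statement follow.

\smallskip\noindent\emph{Decoding.}
Take a Nash equilibrium. For each node $u$, let $a_{u}=\min\{\xi_{u}^{+},1\}$. Assign to $u$ the value $a_{u}$ if this is $0$ or $1$, and $\bot$ otherwise. By Lemma~\ref{lem:amp}, the amplifier of $u$ has $x_{j}\in[a_{u}-\frac14,a_{u}]$ for all $j\geq2$. On $\alpha_{j}$, user $j$ transmits $x_{j}$ and user $j+1$ transmits $1-x_{j+1}$. So the total interference which an edge leaving $u$ delivers lies in
\[
[4a_{u}-1,\ 4a_{u}]\quad\text{for PURIFY},\qquad
[4-4a_{u},\ 5-4a_{u}]\quad\text{for NOT and NOR}.
\]
We check the three gates.
\begin{itemize}
\item NOT. The output has $\xi\geq4-1$ if the input is $0$, and $\xi\leq1-1$ if the input is $1$.
\item NOR. The output has $\xi\geq8-6$ if both inputs are $0$, and $\xi\leq1+5-6$ if some input is $1$.
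\item PURIFY, with input $u$. If $a_{u}=0$, both outputs have $\xi\leq0$. If $a_{u}=1$, both have $\xi\geq1$. In general, the first output has $\xi\geq1$ when $a_{u}\geq\frac12$, and the second has $\xi\leq0$ when $a_{u}\leq\frac12$.
\end{itemize}
The assignment therefore solves the \textsc{Pure-Circuit} instance.\qed

\end{document}
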